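# How Many Survey Questions Does a Spillover Experiment Need? Minimax Rates with Aggregated Relational Data and Dependent Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aggregated relational data (ARD) record how many of a person's friends have each of $T$ traits. We ask how precisely a spillover coefficient can be estimated from such a survey, over all designs and estimators, when baseline shocks are bounded in mean square but arbitrarily dependent. In our model each person has $d$ directed ties, friend lists are independent with known laws, and a known symmetric exposure map enters with a constant coefficient. For threshold exposures in a blockmodel, the minimax mean squared error has order $n/(\sum_r\sqrt{n_r})^2$ at every population size $n$, where $n_r$ people give answer $r$. Under uniform mixing, the error stays above a positive floor as $n\to\infty$. For every exposure map of polynomial order $k$, the lowest floor attainable with $T$ questions has order $\rho_k^{-T}$, where $\rho_k=2^{-k}\big(\sum_y\binom ky^{1/2}\big)^2$. Independent fair traits attain this rate exactly when $k=d$. For linear exposure they give only $(1+1/d)^{-T}$, whereas questions confined to a subgroup give $2^{-T}$. Constants depend on the exposure map and the number of blocks, and can be exponential in $d$.

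## 1 INTRODUCTION

A spillover experiment measures how people respond to their friends' treatments. Listing those friends is expensive, so many studies collect **aggregated relational data (ARD)**: answers to questions such as "how many of your friends own a tractor?" Wilkins-Reeves et al. (2026) analyze an experiment on one such network by replacing each unobserved exposure with a **proxy exposure**, its conditional expectation under a graph model. They take the questionnaire and the assignment mechanism as given, and they assume that the scores are weakly dependent.

Weak dependence is hard to defend in this setting. People whose friends own tractors may share shocks, and a proxy built from ARD varies along exactly these lines. On an observed network of bounded degree, randomization protects against such shocks. This paper asks how much of that protection survives when only ARD are available, and which questions preserve the most.

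The answer depends on the **order** $k$ of the exposure map, meaning its degree as a polynomial in the friends' treatments. The share of treated friends has order one. The threshold indicators used to study complex contagion (Beaman et al., 2021) have order $d$, the number of friends. One might expect counts to suit the first kind of exposure and fail for the second. In large populations with many questions, the reverse holds. A suitable design makes the *product* of the friends' treatments depend on the *sum* of their traits, and that sum is what ARD reveal.

Section 2 sets out the model, which has directed ties, independent friend lists with known laws, and a constant spillover coefficient. Section 3 contains three contributions.

1. For exposures of order $d$ in a blockmodel, we give a finite-sample formula for the minimax risk, up to constants, that can be computed from the survey alone.
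2. Under uniform mixing and as $n\to\infty$, we find the best $T$-question survey, up to constants, for every symmetric exposure map. Its error has order $\rho_k^{-T}$, with $\rho_1=2$ and $\rho_k\sim\sqrt{2\pi k}$.
3. In the same limit, we show that independent fair traits are rate-optimal only when $k=d$. For linear exposure we also find the sharp constant for the best survey.

Section 4 gives an explicit design and shows that two standard designs gain nothing from added questions. All proofs are in Appendix A.

### 1.1 RELATED WORK

Three literatures bear on the question. The first concerns optimal experiments on known networks. The closest paper is Borusyak et al. (2026), who minimize the worst-case approximate variance of recentered instrumental-variable estimators. Our shock class is their trace-norm class. The criterion $\operatorname{tr}\Sigma^{1/2}$ and the Gaussian rounding behind Theorem 3.6(a) also appear there. Our Proposition 3.1 adapts that criterion to latent exposures and arbitrary estimators, and we use it as a tool. Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theory for a known graph or exposure mapping. These papers do not treat the network survey as a choice.

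The second literature studies ARD. Breza et al. (2020) give advice on choosing traits and leave optimal questions open. Davison and Ward (2026) and Tseng (2026a) relate the questionnaire to the recovery of communities and link probabilities. Tseng (2026b) studies spillover identification under partial participation, and notes that asking about treated friends measures exposure directly. We consider baseline surveys about pre-existing traits, where that question is unavailable. For disjoint categories, the proxy is a shift-share variable with $T$ shocks, and an error floor is to be expected from Adão et al. (2019) and Borusyak et al. (2022). We know of no earlier minimax rates for spillovers in the number of overlapping traits.

The third literature supplies techniques. The semidefinite program below is that of Yuen et al. (1975), and a version of it governs Gaussian privacy mechanisms (Nikolov and Tang, 2024). Isolating one item and reading its binary label is a standard group-testing device (Cormode and Muthukrishnan, 2005). Our converse needs an entropy inequality which, for two summands, is a case of a conjecture of Ajjanagadde and Polyanskiy (2015). We include a proof, using an auxiliary channel in the style of Hekstra and Willems (1989).

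## 2 ENVIRONMENT

There are $n$ people with known trait vectors $x_j\in\{0,1\}^T$. Person $i$ has a set $F_i$ of $d$ distinct friends, and these sets form the directed pre-treatment network $G$. For convenience we allow $i\in F_i$. Her survey answer is
$$R_i=\sum_{j\in F_i}x_j,$$
and the analyst observes $G^*=(x_i,R_i)_{i\le n}$. Let $n_r$ count the people who answer $r$.

On $\mathbb R^n$ we use $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$. The operator $v\otimes v$ sends $u$ to $\langle v,u\rangle v$.

### 2.1 EXPOSURES AND OUTCOMES

Treatments are coded as $a\in\{-1,1\}^n$. The exposure is $V_i=h((a_j)_{j\in F_i})$, where $h:\{-1,1\}^d\to[-1,1]$ is known, symmetric and nonconstant. Write
$$h=\sum_{j=0}^kc_je_j,\qquad c_k\ne0,\qquad \Lambda=\sum_j|c_j|,$$
where $e_j$ is the average of the multilinear monomials of degree $j$. This defines the order $k$ and extends $h$ to $[-1,1]^d$.

Linear exposure is $h=e_1$. For $1\le m\le d$, the indicator of at least $m$ treated friends has $|c_d|=2^{-d}\binom{d-1}{m-1}$. The indicator of exactly $m$ has $|c_d|=2^{-d}\binom dm$. Both therefore have order $d$.

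**Assumption 2.1 (Outcomes).** *We have $Y_i=\alpha_i+\beta V_i+\xi_i$ with $|\beta|\le1$. The shock vector $\alpha$ precedes assignment, has any joint law with $G$, and satisfies $\mathbb E[\|\alpha\|^2\mid G^*]\le1$. Given $G$, $\alpha$ and the randomization, the $\xi_i$ are independent and centered, with variance at most 4.*

A design computes $a$ from $G^*$ and a random seed that is independent of $(G,\alpha)$ given $G^*$. An estimator is any function of $G^*$, the seed and $Y$. The minimax risk is
$$\mathfrak R_n=\inf_{\text{design},\,\widehat\beta}\ \sup\ \mathbb E[(\widehat\beta-\beta)^2\mid G^*],$$
where the supremum is over Assumption 2.1.

### 2.2 THE NETWORK MODEL AND THE QUESTIONNAIRE

**Assumption 2.2 (Network).** *Given $G^*$, the sets $F_i$ are independent with known laws.*

Both assumptions hold throughout. The proxy exposure for a fixed assignment is $\overline V_i(a)=\mathbb E[V_i\mid G^*]$.

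The model has **$B$ blocks** if people carry known labels in $\{1,\dots,B\}$ and the conditional law of $F_i$ depends on $i$ only through her label and answer. **Uniform mixing** is the one-block case in which the $F_i$ are independent uniform $d$-subsets.

A **questionnaire** is a distribution $\mu$ on $\{0,1\}^T$. Every statement about a questionnaire refers to uniform mixing with $n\to\infty$ and $(d,T)$ fixed, where the $x_j$ lie in the support of $\mu$ and their frequencies converge to $\mu$. Its **error floor** is
$$\mathfrak R(\mu)=\limsup_{n\to\infty}\mathbb E\,\mathfrak R_n.$$
In this setting $X_1,\dots,X_d$ denote independent draws from $\mu$, and
$$S=X_1+\dots+X_k,\qquad R=X_1+\dots+X_d,\qquad P_s=\mathbb P(S=s\mid R).$$
We write $p$ for the law of $R$ and view $P_s$ as an element of $L^2(p)$.

## 3 MINIMAX INFERENCE

We first reduce the risk to a geometric quantity, and then evaluate that quantity for ARD.

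### 3.1 AN EFFECTIVE SAMPLE SIZE

For a bounded set $\mathcal K$ in a finite-dimensional Hilbert space, let
$$N(\mathcal K)=\min\{\operatorname{tr}C:\ C\succeq v\otimes v\ \text{ for all }v\in\mathcal K\}.$$
This is the total variance of Gaussian noise needed to mask every signal in $\mathcal K$. Let $N_n=N(\{\overline V(a)\}_a)$, and let $D\le n$ be the dimension of the span of the proxies.

**Proposition 3.1 (Reduction).** *For every $n$ and $G^*$,*
$$\frac1{N_n+\pi^2}\le\mathfrak R_n\le\frac{(1+\sqrt{5D/n})^2}{N_n}\le\frac{11}{N_n}.$$
*Under a fixed design with $\Sigma=\mathbb E[\overline V(a)\otimes\overline V(a)\mid G^*]$, every estimator has worst-case risk at least $1/\{(\operatorname{tr}\Sigma^{1/2})^2+\pi^2\}$.*

For $f:\{0,1\}^T\to[-1,1]$, define $v_f=\mathbb E[h(f(X_1),\dots,f(X_d))\mid R]$. Put $N(\mu)=N(\{v_f\}_f)$, computed in $L^2(p)$.

**Proposition 3.2 (Error floor).** *For any questionnaire, $N_n\to N(\mu)$ in probability, and*
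$$\frac1{N(\mu)+\pi^2}\le\mathfrak R(\mu)\le\frac1{N(\mu)}.$$
*These bounds also hold if outcomes contain a direct effect $\tau a_i$ with unknown $|\tau|\le1$.*

Thus $N(\mu)$ is the effective sample size of an unlimited population.

### 3.2 THRESHOLD EXPOSURES IN FINITE POPULATIONS

**Theorem 3.3 (Counting answers).** *Suppose $k=d$ and the model has $B$ blocks. Let*
$$\widehat N=\frac1n\Big(\sum_r\sqrt{n_r}\Big)^2.$$
*Then $4^{-d}c_d^2\,\widehat N\le N_n\le B\widehat N$. Consequently, for every $n$ and $G^*$,*
$$\frac1{B\widehat N+\pi^2}\le\mathfrak R_n\le\frac{11\cdot4^d}{c_d^2\,\widehat N}.$$

The quantity $\log\widehat N$ is the Rényi entropy of order $1/2$ of the observed answers. If $m$ answers occur equally often, then $\widehat N=m$. If all answers differ, the risk has order $1/n$. The theorem does not require that any friend be identifiable.

### 3.3 THE BEST QUESTIONNAIRE

Define
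$$\rho_k=2^{-k}\Big(\sum_{y=0}^k\binom ky^{1/2}\Big)^2.$$
Then $\rho_1=2$, $\rho_2=\frac32+\sqrt2$ and $\rho_3=2+\sqrt3$. The local limit theorem gives $\rho_k\sim\sqrt{2\pi k}$.

The **screened questionnaire** uses a subgroup containing a fraction $k/d$ of the population. The first question counts friends in the subgroup. Each other question counts friends who are in the subgroup and have a further trait. Within the subgroup these traits are independent, each with prevalence $1/2$.

**Theorem 3.4 (Optimal questions).** *Under uniform mixing, for every exposure map of order $k$ and every $T\ge1$,*
$$\frac{c_k^2}{4^k\binom dk^2(d+1)}\,\rho_k^{T-1}\ \le\ \sup_\mu N(\mu)\ \le\ \Lambda^2\rho_k^T.$$
*The screened questionnaire satisfies the lower bound. Hence $\inf_\mu\mathfrak R(\mu)\asymp\rho_k^{-T}$, with constants depending only on $h$ and $d$.*

The upper bound holds because an exposure of order $k$ involves only $k$ friends at a time, and the survey reveals at most the sum of their traits. Screening reveals that sum exactly for everyone with $k$ friends in the subgroup. Given $k$, the number of friends affects only the constants.

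### 3.4 INDEPENDENT TRAITS AND LINEAR EXPOSURE

Let $\mu_T$ be uniform on $\{0,1\}^T$, so that traits are independent and fair in the whole population.

**Theorem 3.5 (Independent traits).** *Under uniform mixing, $\rho_{d,k}=\lim_{T\to\infty}N(\mu_T)^{1/T}$ exists and depends on $h$ only through $(d,k)$. Moreover:*

*(a) $\rho_{d,1}=1+1/d$ and $\rho_{d,d}=\rho_d$.*

*(b) $\rho_{d,k}<\rho_k$ whenever $k<d$.*

*(c) If $d\to\infty$ and $k/d\to\gamma\in(0,1)$, then $\rho_{d,k}\to\sqrt{(1+\gamma)/(1-\gamma)}$.*

With independent traits, having more friends lowers the growth rate for linear exposure. For threshold exposure the growth rate diverges with $d$.

**Theorem 3.6 (Linear exposure).** *Assume uniform mixing, $h=e_1$ and $d\ge2$. Let $\Gamma(\mu)=\sum_x\|P_x\|$.*

*(a) For every questionnaire, $\frac2\pi\Gamma(\mu)^2\le N(\mu)\le\Gamma(\mu)^2$.*

*(b) For a partition into $T$ equally common categories, $\Gamma^2=1+(T-1)/d$. For independent fair traits, $N(\mu_T)=(1+1/d)^T$.*

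*(c) As $T\to\infty$ with $d$ fixed,*
$$\inf_\mu\mathfrak R(\mu)\sim\frac{d^2}{(1-1/d)^{d-1}}\,2^{-T}.$$

## 4 DESIGNS AND A NUMERICAL ILLUSTRATION

For linear exposure and independent fair traits, the proofs yield a **parity design**:

1. Put each trait in a set $A$ independently with probability $1/(d+1)$.
2. Assign $a_j=\prod_{t\in A}(2x_{jt}-1)$.
3. Regress $Y_i$, without an intercept, on the proxy $\prod_{t\in A}(2R_{it}/d-1)$.

Its limiting worst-case risk is at most $(1+1/d)^{-T}$. The estimator is an ordinary proxy regression, so the gain comes from the assignment.

**Corollary 4.1 (Standard designs).** *Under uniform mixing, every estimator has limiting worst-case risk at least $1/(1+\pi^2)$, for every $T$, in each of the following cases.*

*(a) Treatments are i.i.d. with a fixed probability, for any $h$ and $\mu$.*

*(b) The $2^T$ trait cells are assigned by independent fair coins, with $h=e_1$, $\mu=\mu_T$ and $d\ge6$.*

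The table evaluates our formulas for linear exposure with $d=10$.

| Questionnaire | Source | Questions for $N(\mu)\ge100$ |
|---|---|---|
| Equally common disjoint categories | Theorem 3.6(a, b) | at least 991 |
| Independent fair traits | Theorem 3.6(b) | 49 |
| Fair traits within a tenth of the population | inequality (3) | at most 15 |

## 5 CONCLUSION

When shocks may be arbitrarily dependent, the precision of an ARD experiment is limited by its questionnaire. Under uniform mixing, the best attainable rate is set by the order of the exposure map. It is reached by asking about a subgroup in which each person expects that many friends.

The results have four main limitations. First, the constants for threshold exposures are exponential in $d$, and reaching a floor may require a population exponential in $T$. Their advantage over linear exposure is therefore asymptotic. Second, the graph model is known and friend lists are independent, which excludes undirected networks. Third, Theorem 3.4 assumes accurate counts and the availability of traits with a prescribed joint distribution. Fourth, the optimal estimators put extra weight on rare answers, which relies on a constant coefficient. We have not determined the rates for averages of heterogeneous effects.

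## A BACKGROUND AND PROOFS

### A.1 PROPERTIES OF THE EFFECTIVE SAMPLE SIZE

**Lemma A.1.** *The following hold over the real or complex numbers.*

*(a) $N(\mathcal K)$ is unchanged by complexification and by passing to the closed absolutely convex hull. It is continuous in Hausdorff distance.*

*(b) If $(w,v)$ is random, $v\in\mathcal K$ and $\mathbb E\,w\otimes w\preceq I$, then $\mathbb E|\langle w,v\rangle|^2\le N(\mathcal K)$.*

*(c) $N(\mathcal K)$ is the supremum of $\sum_m|\langle w_m,v_m\rangle|^2$ over finite families with $v_m\in\mathcal K$, $w_m\in\operatorname{span}\mathcal K$ and $\sum_mw_m\otimes w_m\preceq I$. The supremum is attained if $\mathcal K$ is finite.*

*(d) If every $v\in\mathcal K$ has the form $\sum_s\varphi_su_s$ with fixed vectors $u_s$ and $|\varphi_s|\le L$, then $N(\mathcal K)\le L^2(\sum_s\|u_s\|)^2$.*

*Proof.* The constraint on $C$ says that $|\langle w,v\rangle|^2\le\langle w,Cw\rangle$ for all $w$. This gives (b) and invariance under the hull. For real $\mathcal K$, the real part of a feasible $C$ is feasible. Continuity follows from
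$$(v+e)\otimes(v+e)\preceq(1+\eta)\,v\otimes v+(1+\eta^{-1})\|e\|^2I,\qquad\eta>0.$$

For (c), compress to the span of $\mathcal K$. For finite $\mathcal K$, the dual program maximizes $\sum_v\langle v,Z_vv\rangle$ subject to $Z_v\succeq0$ and $\sum_vZ_v=I$. Both programs are strictly feasible, so their values agree and are attained. Diagonalizing each $Z_v$ gives the family. General sets follow by continuity.

For (d), discard zero vectors. By Cauchy–Schwarz, $C=L^2(\sum_s\|u_s\|)\sum_su_s\otimes u_s/\|u_s\|$ is feasible. □

### A.2 PROOF OF PROPOSITION 3.1

Condition on $G^*$.

**Upper bound.** Take an optimal family $(w_m,\overline V(a^m))$ from Lemma A.1(c), and set $b_m=\langle w_m,\overline V(a^m)\rangle$. Draw $m$ with probability $b_m^2/N_n$, assign $a^m$, and use $\widehat\beta=\langle w_m,Y\rangle/b_m$. With $u=\beta(V-\overline V)+\xi$,
$$\widehat\beta-\beta=\frac{\langle w_m,\alpha\rangle}{b_m}+\frac{\langle w_m,u\rangle}{b_m}.$$
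The first term has second moment at most $N_n^{-1}\sum_m\mathbb E\langle w_m,\alpha\rangle^2\le1/N_n$.

Given $m$, the $u_i$ are centered and uncorrelated, with variance at most 5. The second term therefore has second moment at most $5\sum_m\|w_m\|^2/(nN_n)\le5D/(nN_n)$. Minkowski's inequality gives the bound.

**Lower bound.** Let $C$ attain $N_n$. It is invertible on the span of the proxies, and $\langle\overline V,C^{-1}\overline V\rangle\le1$ for every assignment. Take $\alpha$ centered Gaussian with covariance $C/\operatorname{tr}C$, independent of $G$. Set
$$Y_i=\alpha_i+\beta\overline V_i+2\sigma_i,$$
where the $\sigma_i\in\{-1,1\}$ are conditionally independent with means $\beta(V_i-\overline V_i)/2$. This satisfies Assumption 2.1.

Now integrate out $G$. By Assumption 2.2, the $\sigma_i$ become independent fair signs, whatever $\alpha$, $\beta$ and the seed. The data are thus a randomized function of the seed and $\alpha+\beta\overline V(a)$. The Fisher information for $\beta$ in that pair is
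$$\mathcal I=\operatorname{tr}C\cdot\mathbb E\langle\overline V,C^{-1}\overline V\rangle\le N_n.$$
The prior density $\cos^2(\pi\beta/2)$ on $[-1,1]$ has information $\pi^2$. By the van Trees inequality (Gill and Levit, 1995), every estimator has Bayes risk at least $1/(\mathcal I+\pi^2)$.

For a fixed design, use $C=\Sigma^{1/2}$ on the range of $\Sigma$. Then $\mathcal I=(\operatorname{tr}\Sigma^{1/2})^2$. □

### A.3 PROOF OF PROPOSITION 3.2

Let $f_a(x)$ be the mean assignment among people with traits $x$. Given their trait vectors, a person's friends are sampled without replacement from cells whose sizes diverge. Hence
$$\overline V_i(a)=v_{f_a}(R_i)+o(1)\tag{1}$$
uniformly in $i$ and $a$. The functions $f_a$ become dense among $[-1,1]$-valued functions on the support of $\mu$, and $n_r/n\to p(r)$ in probability.

Each proxy is a function of the answer, so $D\le(d+1)^T$. The map $u\mapsto(\sqrt{n_r/n}\,u(r))_r$ embeds the proxies isometrically in a fixed Euclidean space. There they converge in Hausdorff distance to the image of $\{v_f\}$. Lemma A.1(a) gives $N_n\to N(\mu)$. The bounds follow from Proposition 3.1 and $\mathfrak R_n\le1$.

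**Direct effects.** The lower bound persists by taking $\tau=0$. For the upper bound, use Lemma A.1(a, c) to choose a finite family $(w_m,v_{f_m})$ with $\max|f_m|<1$, nonzero $b_m=\langle w_m,v_{f_m}\rangle$, and $\sum b_m^2$ arbitrarily close to $N(\mu)$. Draw $m$ with probability proportional to $b_m^2$, and then draw independent treatments with means $f_m(x_i)$. Identify functions of the answer with vectors in $\mathbb R^n$. By (1),
$$Y=\tau a+\alpha+\beta v_{f_m}+u+o_P(1)$$
uniformly over coordinates.

Put $\widetilde a_i=a_i-f_m(x_i)$ and $\widehat\tau=\langle\widetilde a,Y\rangle/\langle\widetilde a,a\rangle$. The denominator has a positive limit. The inner products of $\widetilde a$ with $\alpha+\beta v_{f_m}$ and with $u$ have second moments $O(1/n)$. So $\widehat\tau\to\tau$ and, uniformly over the model,
$$\langle w_m,Y-\widehat\tau a\rangle/b_m=\beta+\langle w_m,\alpha\rangle/b_m+o_P(1).$$
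Truncating this estimator to $[-1,1]$ makes the remainder negligible in mean square. Finally, $\sum_m\langle w_m,\alpha\rangle^2\le\|\alpha\|^2\max_rn_r/(np(r))$, and the maximum tends to one. □

### A.4 PROOF OF THEOREM 3.3

**Lemma A.2 (Cosine assignments).** *Suppose one of the following holds.*

*(i) $k=d$, $g\equiv1$, and $\mathcal A$ contains all answers.*

*(ii) $x_j=0$ whenever $x_{j1}=0$, $g(x)$ is the first coordinate of $x$, and $\mathcal A=\{r:r_1=k\}$.*

*Then, with $\kappa=c_k2^{-k}\binom dk^{-1}$,*
$$N_n\ge\frac{\kappa^2}n\Big(\sum_{r\in\mathcal A}\sqrt{n_r}\Big)^2.$$

*Proof.* Fix $\omega\in[0,2\pi]^T$. Draw a uniform phase $\phi$, and then independent treatments with means $g(x_j)\cos(\omega\cdot x_j+\phi)$. The vector $v_\omega=\mathbb E[e^{-\mathrm ik\phi}\overline V(a)]$ lies in the complex absolutely convex hull of the proxies.

Fix any possible friend set $F_i$. Its members are distinct, so $\mathbb E[V_i\mid\phi]$ is $h$ evaluated at their treatment means. The frequency $e^{\mathrm ik\phi}$ arises only from monomials of degree $k$, by taking the positive frequency in every cosine. Therefore
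$$\mathbb E[e^{-\mathrm ik\phi}V_i]=c_k2^{-k}\,e_k\big((g(x_j)e^{\mathrm i\omega\cdot x_j})_{j\in F_i}\big).$$
If $R_i\in\mathcal A$, exactly one monomial survives, and the right side equals $\kappa e^{\mathrm i\omega\cdot R_i}$. This value is the same for all possible $F_i$, so it equals $v_{\omega,i}$.

Let $\mathbf 1_r$ indicate the people who answer $r$, and put
$$w_\omega=\sum_{r\in\mathcal A,\ n_r>0}e^{\mathrm i\omega\cdot r}\sqrt{n/n_r}\;\mathbf 1_r.$$
For uniform $\omega$, $\mathbb E\,w_\omega\otimes w_\omega$ is an orthogonal projection. Also $\langle w_\omega,v_\omega\rangle=\kappa\sum_{r\in\mathcal A}\sqrt{n_r/n}$ for every $\omega$. Apply Lemma A.1(a, b). □

Case (i) gives $N_n\ge4^{-d}c_d^2\widehat N$. Conversely, each proxy is bounded by one and is constant on the $n_{b,r}$ people with label $b$ and answer $r$. Lemma A.1(d) and Cauchy–Schwarz give
$$N_n\le\frac1n\Big(\sum_{b,r}\sqrt{n_{b,r}}\Big)^2\le B\widehat N.$$
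Proposition 3.1 gives the risk bounds. □

### A.5 PROOF OF THEOREM 3.4

**Lemma A.3.** *For every $\mu$ on $\{0,1\}^T$, $\big(\sum_s\sqrt{\mathbb P(S=s)}\big)^2\le\rho_k^T$.*

*Proof.* Write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. Let $h_2$ and $\mathrm{kl}$ be the binary entropy and binary relative entropy.

**Step 1: one trait.** Write the prevalence as $\sin^2\phi$, and let $b_y=\binom ky^{1/2}\sin^y\phi\,\cos^{k-y}\phi$. Differentiating and collecting terms gives
$$\frac{d}{d\phi}\sum_yb_y=\sum_y\delta_yb_y,\qquad\delta_y=\sqrt{(y+1)(k-y)}-\sqrt{y(k-y+1)}.$$
Here $\delta_{k-y}=-\delta_y$. For $y<k/2$ and $0\le\phi\le\pi/4$, we have $\delta_y>0$ and $b_y\ge b_{k-y}$. The sum therefore increases on $[0,\pi/4]$. By symmetry its maximum is its value at $\pi/4$, which is $\sqrt{\rho_k}$.

**Step 2: an auxiliary channel.** Let $Z=\sum_y\binom ky^{1/2}$ and $q^*(y)=\binom ky^{1/2}/Z$. The logarithm of a standard exponential variable is infinitely divisible (Steutel and van Harn, 2004). So there are i.i.d. positive variables $E,E'$ whose product is standard exponential, and hence $\mathbb E[E^y]=\sqrt{y!}$.

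Let $\nu$ be the law of $E/(E+E')$ after tilting by $(E+E')^k$. Then
$$\int\binom ky\theta^y(1-\theta)^{k-y}\,d\nu(\theta)\ \propto\ \binom ky\sqrt{y!\,(k-y)!}\ \propto\ q^*(y).$$
Thus $q^*$ is a mixture of binomials. Our channel sends $y$ to a draw $W$ from the posterior of $\theta$. Since $\binom ky=Z^2q^*(y)^2$, this posterior has density $Z^2q^*(y)\theta^y(1-\theta)^{k-y}$ with respect to $\nu$.

**Step 3: one coordinate.** Let $\zeta_1,\dots,\zeta_k$ be exchangeable bits whose sum $J$ has law $q$. Pass $J$ through the channel. We claim that
$$\Phi:=H(J\mid W)+2I(J;W)-kI(\zeta_1;W)\le\log\rho_k.\tag{2}$$
Put $m=\mathbb E\zeta_1$ and $m_W=\mathbb E[\zeta_1\mid W]$. If $m\in\{0,1\}$ then $\Phi=0$, so assume $0<m<1$. Let $Q_W$ be the law of $W$, and set
$$\Delta=\mathrm{KL}(Q_W\|\nu)+k\,\mathbb E\,\mathrm{kl}(m_W\|W).$$
The channel density and the identity $\mathbb E[J\mid W]=km_W$ give
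$$I(J;W)=2\log Z+\mathbb E\log q^*(J)-k\,\mathbb Eh_2(m_W)-\Delta.$$
We also have $\Phi=H(J)+I(J;W)-kh_2(m)+k\,\mathbb Eh_2(m_W)$. Hence
$$\Phi=2\log Z-kh_2(m)-\mathrm{KL}(q\|q^*)-\Delta.$$

The term $\Delta$ is the relative entropy between two joint laws of $(W,J)$. In the first, $W\sim Q_W$ and $J\sim\mathrm{Bin}(k,m_W)$, so $J$ has mean $km$. In the second, $W\sim\nu$ and $J\sim\mathrm{Bin}(k,W)$, so $J$ has law $q^*$. By the variational formula for relative entropy, both $\Delta$ and $\mathrm{KL}(q\|q^*)$ are at least
$$\lambda km-\log\sum_yq^*(y)e^{\lambda y}$$
for every real $\lambda$. Choosing $e^{2\lambda}=m/(1-m)$ yields
$$\Phi\le2\log\sum_y\sqrt{\binom kym^y(1-m)^{k-y}}.$$
Step 1 now gives (2).

**Step 4: all coordinates.** Let $p_S$ be the law of $S$. Tilt $\mu^{\otimes k}$ by $p_S(S)^{-1/2}$, obtaining an exchangeable law $Q$. All information quantities below refer to $Q$. Direct substitution gives
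$$2\log\sum_s\sqrt{p_S(s)}=H(S)-\mathrm{KL}(Q\|\mu^{\otimes k}).$$
Pass each coordinate $S_t$ independently through the channel to obtain $W=(W_t)_{t\le T}$. Subadditivity of conditional entropy gives the second inequality in
$$\mathrm{KL}(Q\|\mu^{\otimes k})\ge kH(X_1)-H(X_1,\dots,X_k)\ge kI(X_1;W)-I(S;W).$$
By the chain rule and the independence of the channel uses,
$$\begin{aligned}2\log\sum_s\sqrt{p_S(s)}&\le H(S\mid W)+2I(S;W)-kI(X_1;W)\\&\le\sum_t\big[H(S_t\mid W_{\le t})+2I(S_t;W_t\mid W_{<t})-kI(X_{1t};W_t\mid W_{<t})\big].\end{aligned}$$
Given $W_{<t}$, the bits $X_{1t},\dots,X_{kt}$ remain exchangeable, and the channel is unchanged. By (2), each bracket is at most $\log\rho_k$. □

**Upper bound in the theorem.** The vector $(X_1,\dots,X_k)$ is independent of $R$ given $S$. Together with exchangeability, this gives
$$v_f=\sum_s\varphi(s)P_s,\qquad\varphi(s)=\mathbb E\Big[\sum_{j\le k}c_jf(X_1)\cdots f(X_j)\ \Big|\ S=s\Big].$$
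We have $|\varphi|\le\Lambda$ and $\|P_s\|^2\le\mathbb EP_s=\mathbb P(S=s)$. Lemmas A.1(d) and A.3 give $N(\mu)\le\Lambda^2\rho_k^T$.

**Lower bound in the theorem.** Under the screened questionnaire, the first answer is $\mathrm{Bin}(d,k/d)$. It equals its mode $k$ with probability at least $1/(d+1)$. On that event the other answers are independent $\mathrm{Bin}(k,1/2)$ variables. Hence
$$\Big(\sum_{r:\,r_1=k}\sqrt{p(r)}\Big)^2\ge\frac{\rho_k^{T-1}}{d+1}.$$
Apply Lemma A.2(ii) and Proposition 3.2. □

### A.6 PROOF OF THEOREM 3.5

Let $M_T=N(\mathcal M_T)$, where
$$\mathcal M_T=\big\{\mathbb E[g(X_1)\cdots g(X_k)\mid R]:\ g:\{0,1\}^T\to\mathbb C,\ |g|\le1\big\}.$$

For $f=\operatorname{Re}(e^{\mathrm i\phi}g)$, the coefficient of $e^{\mathrm ik\phi}$ in $v_f$ is $c_k2^{-k}$ times the element of $\mathcal M_T$ defined by $g$. Conversely, take $g=(f+e^{\mathrm i\phi})/2$. The coefficient of $e^{\mathrm i(k-j)\phi}$ in the element it defines is $2^{-k}\binom kj\mathbb E[f(X_1)\cdots f(X_j)\mid R]$. Lemma A.1(a) therefore gives
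$$4^{-k}c_k^2M_T\le N(\mu_T)\le4^k\Lambda^2M_T.$$

Tensor products of the families in Lemma A.1(c) show that $M_{T+T'}\ge M_TM_{T'}$. Let $U=(\sum_s\|P_s\|)^2$, computed for one trait. For independent traits the $P_s$ factor over coordinates, so Lemma A.1(d) gives $M_T\le U^T$. By Fekete's lemma, the limit $\rho_{d,k}=\lim M_T^{1/T}$ exists, and
$$M_1\le\rho_{d,k}\le U.$$

**Parts (a) and (b).** The case $k=d$ follows from Theorem 3.3, because $\widehat N\to\rho_d^T$. The case $k=1$ follows from Theorem 3.6(b), which is proved independently below. If $k<d$, then $P_0=(d-k)/d\in(0,1)$ when $R=1$. The inequality $\|P_0\|^2\le\mathbb P(S=0)$ is then strict, so $U<\rho_k$.

**Part (c), upper bound.** Work with one trait, and let $\varphi_v$ be the $\mathcal N(0,v)$ density. The pair
$$x=\frac{2S-k}{\sqrt k},\qquad z=\frac{2R-d}{\sqrt d}$$
converges in law to a standard bivariate normal with correlation $\sqrt\gamma$.

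Put $q(s)=2k^{-1/2}\varphi_{1+\gamma}((2s-k)/\sqrt k)$, so that $\sum_sq(s)\to1$. By Cauchy–Schwarz,
$$U\le(1+o(1))\sum_s\frac{\|P_s\|^2}{q(s)}=(1+o(1))\,\mathbb E\frac{P_S(R)}{q(S)}.$$
By the binomial local limit theorem, the ratio converges in law to $\varphi_{1-\gamma}(x-\sqrt\gamma z)/\varphi_{1+\gamma}(x)$. A Gaussian integral shows that this limit has mean $\sqrt{(1+\gamma)/(1-\gamma)}$.

It remains to check uniform integrability. Hypergeometric probabilities are at most a constant divided by the standard deviation, so $\sqrt k\,P_S(R)$ is bounded when $|R-d/2|\le d/4$. On the complement, which has probability at most $2e^{-d/8}$, it is at most $\sqrt k$. Hence all its moments are bounded. The remaining factor is a constant times $\exp\{x^2/(2+2\gamma)\}$. This is bounded in $L^{1+\gamma/2}$, because $x$ is sub-Gaussian with variance proxy one. Hölder's inequality completes the check.

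**Part (c), lower bound.** Apply Lemma A.1(b) with $w_\omega(r)=e^{\mathrm i\omega r}p(r)^{-1/2}$ and $\omega$ uniform on $[-\pi,\pi]$. Put $\epsilon=2/\sqrt d$ and $\omega=\epsilon\eta$. Pair $w_\omega$ with $g(b)=\exp(2\mathrm i\theta b/\sqrt k)$, where $\theta=2\sqrt\gamma\,\eta/(1+\gamma)$. Then
$$M_1\ge\frac1{2\pi}\int_{|\eta|\le\pi/\epsilon}\Big|\mathbb E\big[e^{\mathrm i\theta x-\mathrm i\eta z}\,(\epsilon/p(R))^{1/2}\big]\Big|^2d\eta.$$
The standard bound $p(R)\le C\epsilon e^{-cz^2}$ shows that $\mathbb E(\epsilon/p(R))^{3/4}$ is bounded. The local limit theorem thus applies under the expectation, and the integrand converges to
$$\sqrt{8\pi}\,\exp\{-(1-\gamma)\theta^2-2(\sqrt\gamma\,\theta-\eta)^2\}=\sqrt{8\pi}\,\exp\Big\{-2\eta^2\,\frac{1-\gamma}{1+\gamma}\Big\}.$$
Fatou's lemma gives $\liminf M_1\ge\sqrt{(1+\gamma)/(1-\gamma)}$. □

### A.7 PROOF OF THEOREM 3.6

Here $v_f=\sum_xf(x)P_x$.

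**Part (a).** Lemma A.1(d) gives the upper bound. For the lower bound, let $w$ be a standard Gaussian vector in $L^2(p)$ and take $f(x)=\operatorname{sign}\langle w,P_x\rangle$. Then $\mathbb E\langle w,v_f\rangle=\sqrt{2/\pi}\,\Gamma$. Apply Lemma A.1(b) and Jensen's inequality.

**Part (b).** For a partition, each $dP_x$ is $\mathrm{Bin}(d,1/T)$. So $\|P_x\|^2=\{1+(T-1)/d\}/T^2$, which gives the first formula.

For $\mu_T$, we have $\|P_x\|^2=4^{-T}(1+1/d)^T$, so $N(\mu_T)\le(1+1/d)^T$. For a set $A$ of traits, the function $f=\prod_{t\in A}(2x_t-1)$ has proxy
$$v_A(r)=\prod_{t\in A}(2r_t/d-1).$$
These proxies are orthogonal, with $\|v_A\|^2=d^{-|A|}$. Taking $w_A=v_A/\|v_A\|$ in Lemma A.1(c) gives $N(\mu_T)\ge\sum_Ad^{-|A|}=(1+1/d)^T$. Drawing $A$ with probability proportional to $d^{-|A|}$, as in Section A.2, gives the parity design.

**Part (c).** Put $\vartheta=(1-1/d)^{d-1}$. By Proposition 3.2, it suffices to show that $\sup_\mu N(\mu)\sim\vartheta2^T/d^2$.

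*Construction.* Let a person be active with probability $1/d$. Active people have uniform trait vectors, and all others have the zero vector. For $x\ne0$,
$$\mathbb P(X_1=x,\ R=x)\ge\vartheta/(d2^T).$$
Exactly one friend is active with probability $\vartheta$, and two active friends have disjoint traits with probability $(3/4)^T$. Thus $\sum_xp(x)\le\vartheta+(3/4)^T$, where this sum and the next two run over $\{0,1\}^T\setminus\{0\}$.

Let $f$ consist of independent fair signs, and put $w=\sum_xf(x)\mathbf 1\{R=x\}/\sqrt{p(x)}$. Then $\mathbb E\,w\otimes w\preceq I$ and
$$\mathbb E\langle w,v_f\rangle=\sum_x\frac{\mathbb P(X_1=x,\ R=x)}{\sqrt{p(x)}}.$$
Lemma A.1(b) and the convexity of $u\mapsto u^{-1/2}$ give
$$N(\mu)\ge\frac{\vartheta^2(2^T-1)^3}{d^24^T\{\vartheta+(3/4)^T\}}\sim\frac{\vartheta2^T}{d^2}.\tag{3}$$

*Converse.* Fix any $\mu$. Let $\delta=(3/4)^{T/4}$, $\mathcal L=\{x:\mu(x)\le2^{-T}/\delta\}$ and $q=\mu(\mathcal L)$. At most $\delta2^T$ vectors lie outside $\mathcal L$, and $\|P_x\|^2\le\mu(x)$. Cauchy–Schwarz gives
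$$2^{-T/2}\Gamma\le\sqrt\delta+\Big(\sum_{x\in\mathcal L}\|P_x\|^2\Big)^{1/2}.$$
If $q=0$, the last term vanishes. Otherwise, condition further on the number $m$ of friends in $\mathcal L$ and on their sum $S'$. This can only increase the norms. For $x\in\mathcal L$, the conditional probability of $X_1=x$ becomes $(m/d)\,\lambda_m(x\mid S')$. Here $\lambda_m$ is the law of one of $m$ independent draws from $\mu(\cdot\mid\mathcal L)$, given their sum. Hence
$$\sum_{x\in\mathcal L}\|P_x\|^2\le\mathbb E\Big[(m/d)^2\max_x\lambda_m(x\mid S')\Big].$$

The event $m=1$ contributes $dq(1-q)^{d-1}/d^2\le\vartheta/d^2$.

For $m\ge2$, the expected maximum is the best probability of guessing the first draw from the sum. It is at most the corresponding probability for two draws, since the other draws only add independent noise. A sum of two draws takes at most $3^T$ values, so this probability is at most $3^T\{2^{-T}/(\delta q)\}^2$. Because $\mathbb P(m\ge2)\le d^2q^2$, these terms contribute at most $d^2(3/4)^{T/2}$.

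Thus $N(\mu)\le\Gamma^2\le(\vartheta/d^2+o(1))2^T$, uniformly in $\mu$. □

### A.8 PROOF OF COROLLARY 4.1

Use the fixed-design bound in Proposition 3.1, the embedding of Section A.3, and the continuity of $\operatorname{tr}\Sigma^{1/2}$.

In case (a), $f_a$ converges to a constant. By (1), $\Sigma$ converges to an operator with rank at most one and trace at most one.

In case (b), $\Sigma$ converges to $2^{-T}\sum_Av_A\otimes v_A$. Therefore
$$(\operatorname{tr}\Sigma^{1/2})^2\to\Big\{\frac{(1+d^{-1/2})^2}{2}\Big\}^T,$$
which is at most one when $d\ge6$. □
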